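# Joint compatibility and sharp composite bounds for several outcomes under violations of principal ignorability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity bounds for complier effects are usually derived one outcome at a time. Park, Lu and Yang (2026) showed that the complier distributions admitted by an odds restriction in the two assignment arms can always be realized together. We determine how far this property extends to $m$ outcomes, each restricted separately at a common level $\Lambda$. Within an arm and covariate stratum with complier fraction $\gamma$, there is an exact threshold. Above it, joint compatibility fails for every outcome law with continuous marginals. At or below it, compatibility holds whenever the observed outcomes are independent. The threshold equals $1+\{\gamma(1-\gamma)\}^{-1/2}$ for two outcomes and approaches one at rate $m^{-1/2}$. For independent outcomes and uniformly small departures from principal ignorability, compatibility reduces asymptotically to one bound on a sum of $\chi^2$ divergences. For a sum of independent outcomes, we find the exact largest factors by which the sharp bias bound can improve on the summed single-outcome bounds, and on the better of that sum and the trimming bound. The first factor has order $m^{1/2}$ at fixed $\Lambda$. The second, maximized over $\Lambda$, has order $m^{1/4}$. For positively equicorrelated normal outcomes, we determine the sharp bound up to constants as $m\to\infty$. All results concern identification from the population law.

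## 1 Introduction

An experiment with noncompliance rarely has a single outcome. The Oregon Health Insurance Experiment, for example, measured health care use, financial strain and health, and summarized groups of outcomes by standardized averages (Finkelstein et al., 2012). The compliers are the same people in each of these analyses. Explanations of different findings that appeal to differences between compliers and other participants must therefore agree on who the compliers are.

Principal ignorability (PI) identifies complier effects by ruling out such differences given covariates (Ding and Lu, 2017; Jiang et al., 2022). Park et al. (2026) relax PI by allowing the outcome to change the odds of complier membership by a factor of at most $\Lambda$. Their main theorem states that any two admissible complier distributions, one for each arm, arise from a single full-data law. Armwise endpoints can thus be combined without loss of sharpness. Their analysis concerns one outcome. We ask whether endpoints can also be combined across outcomes, and how much the combined bounds can be improved when they are not sharp.

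A small example shows the obstruction. Suppose half of an observed group are compliers, $\Lambda=5$, and two continuous outcomes are recorded. The upper endpoint for either outcome places $5/6$ of the compliers above its median, and the lower endpoint places $5/6$ below it. Attaining one endpoint for each outcome then puts at least $2/3$ of the compliers, or $1/3$ of the group, in one quadrant. Some quadrant contains at most $1/4$ of the group. Hence some pair of endpoints is unattainable, whatever the dependence between the outcomes.

Without a sensitivity restriction, the trimming bounds of Horowitz and Manski (1995) and Lee (2009) apply, and Semenova (2020) gives the sharp region for a vector of outcomes. For one bounded outcome with restricted mean ratios, Chen et al. (2026) obtain sharp endpoints by taking the better of a sensitivity bound and a trimming bound. Mealli and Pacini (2013) tighten bounds through exclusion restrictions on secondary outcomes. Under unmeasured confounding, Fogarty and Small (2016) gain power by requiring one bounded hidden bias to serve all outcomes. Here the outcomes share only the binary complier indicator. Qi and Xiong (2026) study a different failure of sharp bounds to combine, caused by pooling environments.

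The closest mathematical results concern feasible posterior beliefs about a binary state (Gutmann et al., 1991; Dawid et al., 1995). Arieli et al. (2021) give a general dual criterion and show that a fixed nondegenerate belief distribution cannot be held independently by arbitrarily many agents. He et al. (2021) solve the case of two independent signals, which covers our threshold for two independent outcomes. For more signals, they relate optimal structures to sets of uniqueness and derive necessary information inequalities.

We first find the exact extent of joint compatibility for every $m$, and show that no dependence among continuous outcomes is more favorable than independence. For independent outcomes near PI, we prove matching necessary and sufficient conditions involving a single quadratic quantity. The necessary condition follows the argument for the $2/\pi$ theorem of Khot et al. (2007), and our contribution is the converse. We then obtain the exact worst-case loss from using existing bounds for a sum of independent outcomes, and treat a correlated normal model. To our knowledge, these results are new apart from the cases just credited.

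Section 2 describes the model and Section 3 studies compatibility. Section 4 treats composite outcomes, Section 5 gives the consequence for maximin policies, and Section 6 evaluates the constants. Proofs are in the Appendix.

## 2 Problem setup

### 2.1 Noncompliance with several outcomes

We observe covariates $X$, a binary assignment $Z$, binary receipt $S$, and integrable outcomes $\mathbf Y=(Y_1,\dots,Y_m)$, where $m\ge2$. Potential values under assignment $z$ are $S(z)$ and $\mathbf Y(z)$. Compliers have $S(0)=0$ and $S(1)=1$. Write $p_z(x)=P(S=z\mid X=x,Z=z)$ and $\pi_C(x)=p_0(x)+p_1(x)-1$.

**Assumption 1 (Causal model).** $S=S(Z)$, $\mathbf Y=\mathbf Y(Z)$ and $S(1)\ge S(0)$. Given $X$, assignment is independent of $(S(0),S(1),\mathbf Y(0),\mathbf Y(1))$.

**Assumption 2 (Positivity).** Almost surely, $0<P(Z=1\mid X)<1$ and $0<\pi_C(X)<\min\{p_0(X),p_1(X)\}$.

Under these assumptions, compliers form the identified fraction $\gamma_z(x)=\pi_C(x)/p_z(x)$ of the group $\{X=x,Z=S=z\}$. The next lemma is the vector form of the construction in Park et al. (2026, Theorem 1).

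**Lemma 1 (Mixture constraint).** Under Assumption 2, a pair of conditional complier laws for $\mathbf Y(0)$ and $\mathbf Y(1)$ arises from a full-data law that satisfies Assumption 1 and preserves the observed law if and only if, for each $z$, the law for $\mathbf Y(z)$ has density at most $1/\gamma_z(X)$ relative to the law of $\mathbf Y$ given $X$ and $Z=S=z$.

### 2.2 Outcome-specific sensitivity restrictions

Until Section 5, we fix one arm and one covariate value and omit them from the notation. Expectations and independence refer to the observed law in this group. Its complier fraction is $\gamma\in(0,1)$, and $\gamma_*=\min(\gamma,1-\gamma)$. By Lemma 1, the possible joint complier density ratios form the class

$$
\mathcal W=\{W(\mathbf Y):\ 0\le W\le1/\gamma,\ \mathbb E[W]=1\}.
$$

Fix $1<\Lambda<\infty$. Following Park et al. (2026), call a weight $W_j(Y_j)$ *admissible* if $\mathbb E[W_j]=1$ and $L\le W_j\le U$, where

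$$
L=\frac1{\gamma+\Lambda(1-\gamma)},\qquad U=\frac1{\gamma+\Lambda^{-1}(1-\gamma)}.
$$

Call a tuple $(W_1,\dots,W_m)$ *compatible* if some $W\in\mathcal W$ satisfies $\mathbb E[W\mid Y_j]=W_j$ for all $j$. Our model consists of those $W\in\mathcal W$ whose $m$ marginal weights are admissible. This is exactly what an analyst assumes when applying the single-outcome method to each outcome at level $\Lambda$.

For an integrable variable $V$, let $T(V)$ be the largest value of $\mathbb E[(W-1)V]$ over weights with mean one and values in $[0,1/\gamma]$. Define $T_\Lambda(V)$ in the same way with values in $[L,U]$. Both depend only on the law of $V$. The sharp single-outcome upper endpoint is $\mathbb E[Y_j]+T_\Lambda(Y_j)$. The quantity $T(V)$ is the mean of the top $\gamma$ fraction of $V$ minus its overall mean, and

$$
T(V)=\min_{q\in\mathbb R}\{q+\gamma^{-1}\mathbb E(V-q)_+\}-\mathbb E[V]\tag{1}
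$$

(Rockafellar and Uryasev, 2000). For a standard normal variable, with density $\phi$ and distribution function $\Phi$, it equals

$$
M=\phi\{\Phi^{-1}(\gamma)\}/\gamma .
$$

We also use

$$
\theta=\frac{\Lambda-1}{\Lambda+1},\qquad \tau=\frac{1-L}{U-L}=\frac12+\theta\Big(\gamma-\frac12\Big),\qquad d=\theta(1-\gamma).
$$

Direct calculation gives

$$
d=\tau(U-1)=(1-\tau)(1-L)=\tau(1-\tau)(U-L).\tag{2}
$$

## 3 Joint compatibility across outcomes

### 3.1 An exact threshold

For $t\in[0,1]$, the *$t$-contraction* of a tuple replaces each $W_j$ by $1+t(W_j-1)$. It retains the fraction $t$ of each departure from PI. Let $N\sim\operatorname{Binomial}(m,\tau)$ and define

$$
r_m=\min\Big\{1,\frac{T(N)}{md}\Big\}.
$$

**Theorem 1 (Extent of joint compatibility).**

(i) Suppose each outcome has a continuous distribution function, with arbitrary dependence between outcomes. For every $t\in(r_m,1]$, some admissible tuple has an incompatible $t$-contraction.

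(ii) Suppose the outcomes are independent, with arbitrary marginals. For every $t\in[0,r_m]$, every admissible tuple has a compatible $t$-contraction.

(iii) There is a number $\Lambda_m^*\in(1,\infty)$, depending only on $m$ and $\gamma$, such that $r_m=1$ if and only if $\Lambda\le\Lambda_m^*$. It satisfies

$$
\Lambda_2^*=1+\frac1{\sqrt{\gamma(1-\gamma)}},\qquad \lim_{m\to\infty}\sqrt m\,(\Lambda_m^*-1)=\frac{M}{1-\gamma}.
$$

Taking $t=1$ shows that the product structure found by Park et al. (2026) across arms cannot hold across continuous outcomes when $\Lambda>\Lambda_m^*$. It does hold for independent outcomes when $\Lambda\le\Lambda_m^*$. For independent outcomes, the sole obstruction is the cap $1/\gamma$: without it, $\prod_jW_j$ would realize every tuple.

The same obstruction affects the reported intervals. A *corner* selects the upper or lower single-outcome endpoint for each of the $m$ complier means. It is *attainable* if one law in the model attains all the selected endpoints.

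**Corollary 1 (Attainable corners).** Suppose each outcome has a continuous distribution function, and let $\eta=\min(1-L,U-1)$.

(i) Under arbitrary dependence, the fraction of attainable corners is at most $\gamma^{-1}\exp(-m\eta^2/2)$.

(ii) Under arbitrary dependence, if $\gamma=1/2$ and $\Lambda>\Lambda_m^*$, some corner is unattainable.

(iii) Under independence, all corners are attainable if $\Lambda\le\Lambda_m^*$, and none is attainable otherwise.

When $X$ takes finitely many values, an endpoint for a complier effect is attained only if the corresponding conditional endpoints are attained in both arms and every stratum. These negative conclusions therefore extend to the box of effect intervals.

### 3.2 Characterization of compatible distributions near principal ignorability

Theorem 1 concerns all admissible tuples at once. The next result determines which individual tuples are compatible, apart from a band whose width is proportional to the largest departure from PI.

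**Theorem 2 (A $\chi^2$ criterion).** There is a constant $K$, depending only on $\gamma$, with the following property. Suppose the outcomes are independent, $\mathbb E[W_j]=1$, and $|W_j-1|\le\delta$ for all $j$, where $\delta>0$. Let $\chi^2=\sum_j\mathbb E(W_j-1)^2$.

(i) If the tuple is compatible, then $\chi\le M+K\delta$.

(ii) If $\chi\le M-K\delta$, then the tuple is compatible.

Admissible weights satisfy the bound with $\delta=\Lambda-1$. Near PI, the complier fraction thus determines a total $\chi^2$ divergence $M^2$ that may be divided among the outcomes in any way. The constant $K$ does not depend on the number of outcomes or on the shapes of the departures. Part (ii) realizes the prescribed marginals exactly.

## 4 Sharp bounds for composite outcomes

### 4.1 Outer bounds and a dual representation

Consider the composite $Y_+=\sum_jY_j$. Nonzero coefficients can be absorbed into the outcomes, and lower endpoints follow by changing signs. The sharp upper endpoint for the complier mean of $Y_+$ is $\mathbb E[Y_+]+\Delta$, where

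$$
\Delta=\max\{\mathbb E[(W-1)Y_+]:\ W\in\mathcal W,\ L\le\mathbb E[W\mid Y_j]\le U\text{ for all }j\}.
$$

The maximum exists by weak* compactness. We call $\Delta$ the sharp bias bound. Existing results give two upper bounds on it:

$$
\Delta^{\rm sum}=\sum_jT_\Lambda(Y_j),\qquad \Delta^{\rm trim}=T(Y_+).
$$

The first adds the endpoints of Park et al. (2026). The second trims the composite, as in Semenova (2020). The smaller quantity $T_\Lambda(Y_+)$ would require an odds restriction on the composite itself, which the outcome-specific restrictions do not imply.

Both outer bounds are special cases of a dual representation, which adapts the duality argument of Arieli et al. (2021).

**Proposition 1 (Dual representation).** Under arbitrary dependence,

$$
\Delta=\inf_{f_1,\dots,f_m}\Big[\sum_jT_\Lambda\{f_j(Y_j)\}+T\Big\{Y_+-\sum_jf_j(Y_j)\Big\}\Big],
$$

where the infimum is over integrable functions.

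Every choice of the $f_j$ gives a valid bound. Taking $f_j(y)=y$ gives $\Delta^{\rm sum}$, and taking $f_j=0$ gives $\Delta^{\rm trim}$.

### 4.2 The largest improvement for independent outcomes

Define

$$
k=\min\Big\{1-L,\frac{\gamma(U-1)}{1-\gamma}\Big\}=\frac{(\Lambda-1)\gamma_*}{1+(\Lambda-1)\gamma_*},\qquad \rho_m=\frac{r_m+k-2r_mk}{1-r_mk}.
$$

**Theorem 3 (Exact improvement factors).** For independent outcomes,

$$
\Delta\ \ge\ \frac{r_m(1-k)\,\Delta^{\rm sum}+k(1-r_m)\,\Delta^{\rm trim}}{1-r_mk}.\tag{3}
$$

For every $m$, $\gamma$ and $\Lambda$,

$$
\sup\frac{\Delta^{\rm sum}}{\Delta}=\frac1{r_m},\qquad \sup\frac{\min(\Delta^{\rm sum},\Delta^{\rm trim})}{\Delta}=\frac1{\rho_m},\tag{4}
$$

where the suprema are over independent integrable outcomes that are not all constant. As $m\to\infty$ with $\gamma$ fixed, $1/r_m$ has order $m^{1/2}$ for fixed $\Lambda$, and

$$
\sup_{\Lambda>1}\frac1{\rho_m}\ \sim\ \frac12\Big(\frac{1-\gamma}{M\gamma_*}\Big)^{1/2}m^{1/4}.\tag{5}
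$$

Thus, taking the better of the two existing bounds can overstate the bias by a factor that grows with $m$, and (4) gives the exact limit of this loss. The examples approaching the second supremum use identically distributed four-point outcomes. Each is the sum of a frequent small component and a rare large one. The mixture constraint controls the frequent components, whereas the odds restriction controls the rare ones. Each existing bound exploits only one of these effects.

When the marginal law is held fixed, Theorem 2 gives the limiting sharp bound.

**Corollary 2 (Many identically distributed outcomes).** Suppose the outcomes are independent with a fixed common law of variance $\sigma^2<\infty$. Fix $\gamma$, and let $\Lambda$ vary so that $\sqrt m(\Lambda-1)\to\lambda\in(0,\infty]$. Then

$$
\frac{\Delta}{\sqrt m}\to\sup\big\{\mathbb E[wY_1]:\ w=w(Y_1),\ \mathbb E[w]=0,\ \mathbb E[w^2]\le M^2,\ |w|\le\lambda(1-\gamma)\big\}.
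$$

For $\lambda=\infty$, the limit is $M\sigma$, which is also the limit of $\Delta^{\rm trim}/\sqrt m$.

In this setting, a fixed sensitivity level adds no first-order information to the trimming bound.

### 4.3 Correlated normal outcomes

For every $W\in\mathcal W$, the weight $1+k(W-1)$ lies in $[L,U]$. Hence $\Delta\ge k\Delta^{\rm trim}$ under arbitrary dependence, and the better outer bound can never be improved by a factor greater than $1/k$. With many outcomes, an ordinary normal model comes within a logarithmic factor of this limit.

**Theorem 4 (Equicorrelated normal outcomes).** Suppose the outcomes are jointly normal with zero means, unit variances and common correlation $R\in(0,1)$. Put

$$
g=\theta\min\Big\{1,\sqrt{R\log(e/\theta)}\Big\}.
$$

Then $\Delta/m\ge e^{-3/2}\gamma_*\,g$ for every $m$. With $\gamma$, $\Lambda$ and $R$ fixed,

$$
\limsup_{m\to\infty}\Delta/m\le e^2g/\gamma_*.
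$$

For fixed $\gamma$, $\Delta^{\rm sum}/m$ has order $\theta$, and $\Delta^{\rm trim}/m\to M\sqrt R$. The limiting sharp bound is therefore comparable to the product of the two outer bounds, up to the logarithmic factor. At $R=\theta^2$, it improves on the better outer bound by a factor of order $1/\{\theta\sqrt{\log(e/\theta)}\}$, while $1/k$ has order $1/\theta$. The upper bound in Theorem 4 concerns only the limit, and we do not claim that it is accurate for moderate $m$.

## 5 Maximin assignment policies

Suppose $X$ takes finitely many values and the composite is the policy objective. By Lemma 1, weights in different arms and strata can be chosen separately. The sharp worst-case complier value of a rule $\pi$ is therefore

$$
V_-(\pi)=\frac{\mathbb E\big[\pi_C(X)\{\mu_{\pi(X)}(X)-\Delta_{\pi(X)}(X)\}\big]}{\mathbb E[\pi_C(X)]}.
$$

Here the expectations are over the population law of $X$. The quantity $\mu_z(x)$ is the mean of $Y_+$ in the group $\{X=x,Z=S=z\}$, and $\Delta_z(x)$ is the sharp bias bound for $-\mathbf Y$ in that group. Let $\widetilde V$ replace each $\Delta_z(x)$ by the better of its two outer bounds, and let $V_{\rm PI}$ replace it by zero.

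**Corollary 3 (Regret from outer bounds).** Suppose $X$ takes finitely many values and the outcomes are independent within each group. Let $\rho$ be the smallest value of $\rho_m$ over the groups. If $\pi^*$ and $\widetilde\pi$ maximize $V_-$ and $\widetilde V$, respectively, over the same class of deterministic rules, then

$$
V_-(\pi^*)-V_-(\widetilde\pi)\le(\rho^{-1}-1)\{V_{\rm PI}(\pi^*)-V_-(\pi^*)\}.
$$

For every $m$ and every common $\gamma$ and $\Lambda$, the constant cannot be reduced, even without covariates.

## 6 Numerical illustration

When $\gamma=1/2$, we have $\tau=1/2$, $k=\theta$ and $T(N)=\mathbb E|N-m/2|=mc_m/2$, where

$$
c_m=2^{1-m}\binom{m-1}{\lfloor(m-1)/2\rfloor}.
$$

Thus $r_m=\min(1,c_m/\theta)$ and $\Lambda_m^*=(1+c_m)/(1-c_m)$. The factor $1/\rho_m$ is largest at $\theta=\sqrt{c_m}$, where it equals $(1+c_m^{-1/2})/2$. Table 1 evaluates these formulas. Because $W\mapsto2-W$ preserves the model when $\gamma=1/2$, the factors are also ratios of interval widths.

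**Table 1.** Thresholds and largest improvement factors for independent outcomes at $\gamma=1/2$.

| $m$ | $\Lambda_m^*$ | $1/r_m$ at $\Lambda=5$ | $\max_\Lambda 1/\rho_m$ |
|---:|---:|---:|---:|
| 2 | 3.00 | 1.33 | 1.21 |
| 4 | 2.20 | 1.78 | 1.32 |
| 8 | 1.75 | 2.44 | 1.46 |
| 20 | 1.43 | 3.78 | 1.69 |
| 100 | 1.17 | 8.38 | 2.27 |

Park et al. (2026) report complier-fraction summaries of $0.274$ and $0.888$ for the two Oregon arms. At these fractions, $\Lambda_2^*$ is $3.24$ and $4.17$, and $\sqrt m(\Lambda_m^*-1)$ tends to approximately $1.7$ and $1.9$. These values illustrate the formulas and are not a reanalysis of the data.

## 7 Discussion

Joint compatibility behaves differently across arms and across outcomes. Potential outcomes in different arms are never observed together, so their coupling is free. Outcomes in the same arm have an observed joint law, and the complier distribution must fit inside it. Theorem 1 gives the exact limit that this requirement places on the product structure. Theorem 3 gives the exact limit of the resulting gain for a sum of independent outcomes.

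Theorem 1(i), Corollary 1(i)–(ii) and Proposition 1 allow arbitrary dependence. Theorems 2 and 3 require independence within the observed group, which is a condition on the observed law but will often fail for related outcomes. Theorem 4 covers one form of dependence in the limit of many outcomes. We have not studied estimation. Since every choice of functions in Proposition 1 gives a valid population bound, that representation is a natural starting point for conservative inference.

## Appendix A Supporting results

**Lemma A.1 (Normal approximation).** Let $H=\sum_jw_j$, where the $w_j$ are independent, centered and bounded in absolute value by $\delta$. If $\operatorname{Var}(H)=\chi^2$, then $|T(H)-M\chi|\le\delta/\gamma$.

*Proof.* The case $\chi=0$ is immediate. For independent centered summands, Goldstein (2010, Theorem 1.1) bounds the Wasserstein-1 distance between $H/\chi$ and the standard normal law by $\chi^{-3}\sum_j\mathbb E|w_j|^3$. The distance between $H$ and $\mathcal N(0,\chi^2)$ is therefore at most $\delta$. Since $(\cdot-q)_+$ is 1-Lipschitz, the result follows from (1). ∎

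In particular,

$$
\big|T(N)-M\sqrt{m\tau(1-\tau)}\big|\le1/\gamma.\tag{6}
$$

The next lemma constructs a bounded function with prescribed marginals. It is a variant of the complex Riesz product of Salem and Zygmund (1947), with factors of modulus one.

**Lemma A.2 (Exact correction).** Let the outcomes be independent and let $b>0$. Suppose $e_j=e_j(Y_j)$ are centered, $|e_j|\le b/2$, and $\sum_j\mathbb E[e_j^2]\le b^2/8$. Then some $J(\mathbf Y)$ satisfies $|J|\le b$ and $\mathbb E[J\mid Y_j]=e_j$ for all $j$.

*Proof.* By scaling, take $b=1$. Let $\alpha_j=\arcsin(2e_j)$. Because $e_j$ is centered,

$$
\mathbb E[\exp(\mathrm i\alpha_j)]=\mathbb E\sqrt{1-4e_j^2}=:\kappa_j\in\big[1-4\mathbb E[e_j^2],\,1\big].
$$

Thus $\prod_{l\ne j}\kappa_l\ge1/2$, and $t_j=(2\prod_{l\ne j}\kappa_l)^{-1}$ lies in $(0,1]$. By independence, $J_0(\mathbf Y)=\sin(\sum_j\alpha_j)$ satisfies $\mathbb E[J_0\mid Y_j]=e_j/t_j$.

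Independently for each $j$, let $Y_j'$ equal $Y_j$ with probability $t_j$ and an independent copy otherwise. Set $J=\mathbb E[J_0(\mathbf Y')\mid\mathbf Y]$. Then $|J|\le1$ and $\mathbb E[J\mid Y_j]=\mathbb E[e_j(Y_j')\mid Y_j]/t_j=e_j$. ∎

## Appendix B Proofs of main results

### B.1 Proof of Lemma 1

Let $F_z$ be the law of $\mathbf Y$ given $X$ and $Z=S=z$. It is a mixture that gives weight $\gamma_z$ to the complier law, which proves necessity.

For sufficiency, let $W_0,W_1$ be the proposed joint density ratios. Draw $(X,Z)$ from its observed law. Given $X$, and independently of $Z$, draw a complier, always-taker or never-taker with probabilities $\pi_C$, $1-p_0$ and $1-p_1$. Draw $\mathbf Y(0)$ and $\mathbf Y(1)$ independently given $X$ and the stratum, with the following laws for $\mathbf Y(z)$:

- for compliers, $W_zF_z$;
- for the stratum that always receives $z$, $(1-\gamma_zW_z)F_z/(1-\gamma_z)$;
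- for the remaining stratum, the observed law given $X$, $Z=z$ and $S=1-z$.

These are probability laws. With observed values defined by consistency, Assumption 1 holds and all four observed groups are reproduced. ∎

### B.2 Proof of Theorem 1

**Part (i).** Let $F_j$ be the distribution function of $Y_j$. For $\xi\in[0,1)^m$, define

$$
I_j=\mathbb 1\{(F_j(Y_j)+\xi_j)\bmod1<\tau\},\qquad W_j=L+(U-L)I_j,\qquad N_\xi=\sum_jI_j.
$$

Since $F_j(Y_j)$ is uniform, $\mathbb E[I_j]=\tau$ and $W_j$ is admissible. By (2), $\mathbb E[(W_j-1)I_j]=d$.

Suppose the $t$-contraction of this tuple is compatible for every $\xi$. Using a realizing weight $W$ and then (1), we obtain, for all $\xi$ and $q$,

$$
tmd=\mathbb E[(W-1)N_\xi]\le q+\gamma^{-1}\mathbb E(N_\xi-q)_+-m\tau.\tag{7}
$$

Now draw $\xi$ uniformly. For each fixed value of $\mathbf Y$, the indicators $I_j$ are independent Bernoulli$(\tau)$ variables. By Fubini's theorem, the right side of (7) averages to $q+\gamma^{-1}\mathbb E(N-q)_+-m\tau$. Minimizing over $q$ gives $tmd\le T(N)$, so $t\le r_m$.

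**Part (ii).** Given an admissible tuple, put $a_j=(W_j-L)/(U-L)\in[0,1]$. Draw $B_j\sim\operatorname{Bernoulli}(a_j)$ independently given $\mathbf Y$. The pairs $(Y_j,B_j)$ are independent and $\mathbb E[a_j]=\tau$, so we may take $N=\sum_jB_j$.

Let $v(N)$ be a weight attaining $T(N)$. This is a threshold rule, generalizing a majority vote. Set $W=\mathbb E[v(N)\mid\mathbf Y]\in\mathcal W$ and $v_b=\mathbb E[v(N)\mid B_j=b]$, which does not depend on $j$. Independence and $\mathbb E[v(N)]=1$ give

$$
\mathbb E[W\mid Y_j]=1+(v_1-v_0)(a_j-\tau),\qquad T(N)=\sum_j\operatorname{Cov}\{v(N),B_j\}=m\tau(1-\tau)(v_1-v_0).
$$

Since $a_j-\tau=(W_j-1)/(U-L)$, identity (2) yields

$$
\mathbb E[W\mid Y_j]=1+\frac{T(N)}{md}(W_j-1).
$$

Mixing $W$ with the constant one realizes every $t\le r_m$.

**Part (iii).** For independent uniform outcomes, parts (i) and (ii) show that $r_m=1$ exactly when all admissible tuples are compatible. The admissible classes increase with $\Lambda$, so $\{\Lambda>1:r_m=1\}$ is downward closed. It is closed in $(1,\infty)$ by continuity.

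As $\Lambda\downarrow1$, $d\to0$ while $T(N)$ has a positive limit, so the set is nonempty. As $\Lambda\to\infty$, $\tau\to\gamma$ and $d\to1-\gamma$. At $\tau=\gamma$, we have $P(N=m)=\gamma^m<\gamma$ and hence $T(N)<m(1-\gamma)$. The set is therefore bounded, and equals $(1,\Lambda_m^*]$.

For $m=2$, the minimum in (1) occurs at $q\in\{0,1,2\}$. Since $\tau+d=\tau U=(1+\theta)/2$, the condition $r_2=1$ becomes

$$
\min\{2\tau,\ \gamma+\tau^2,\ 2\gamma\}\ge2\gamma\tau U.
$$

The first and third terms satisfy it because $\gamma U\le1$ and $\tau U\le1$. The second requires $\tau^2\ge\gamma\theta$, which simplifies to $(\Lambda-1)^2\gamma(1-\gamma)\le1$.

Finally, take $\Lambda=1+\lambda/\sqrt m$ with $\lambda>0$ fixed. By (6), $T(N)/(md)\to M/\{\lambda(1-\gamma)\}$. Thus $r_m=1$ for large $m$ if $\lambda<M/(1-\gamma)$, and $r_m<1$ for large $m$ if $\lambda>M/(1-\gamma)$. ∎

### B.3 Proof of Corollary 1

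Index corners by $s\in\{-1,1\}^m$. Let $I_j$ indicate the upper tail of $s_jY_j$ of probability $\tau$, with cutoff $q_j$. Put $W_j^s=L+(U-L)I_j$. Every admissible $W_j$ satisfies

$$
(W_j^s-W_j)(s_jY_j-q_j)\ge0.
$$

Since there is no atom at the cutoff, $W_j^s$ is the unique admissible weight attaining the selected endpoint. The corner is therefore attainable exactly when $(W_1^s,\dots,W_m^s)$ is compatible.

For (i), let $\varepsilon_j=\operatorname{sign}\{F_j(Y_j)-1/2\}$. Then $\mathbb E[W_j^ss_j\varepsilon_j]=(U-L)\min(\tau,1-\tau)=\eta$. If $W$ attains the corner, Jensen's inequality gives

$$
e^{m\eta^2}\le\mathbb E\Big[W\exp\Big(\eta\sum_js_j\varepsilon_j\Big)\Big]\le\gamma^{-1}\mathbb E\exp\Big(\eta\sum_js_j\varepsilon_j\Big).
$$

The average of the right side over all $s$ is $\gamma^{-1}(\cosh\eta)^m\le\gamma^{-1}e^{m\eta^2/2}$. Markov's inequality proves (i).

For (ii), $\tau=1/2$. For almost every fixed $\mathbf Y$ and uniformly random $s$, the $I_j$ are independent Bernoulli$(1/2)$ variables. If all corners were attainable, averaging (7) over $s$ with $t=1$ would give $r_m=1$.

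For (iii), $\sum_jI_j$ is binomial at every corner, so attaining any corner requires $md\le T(N)$. The converse follows from Theorem 1(ii). ∎

### B.4 Proof of Theorem 2

Write $w_j=W_j-1$ and $H=\sum_jw_j$. The constants $K_1,K_2,\dots$ depend only on $\gamma$.

**Necessity.** If $W$ realizes the tuple, Lemma A.1 gives

$$
\chi^2=\mathbb E[(W-1)H]\le T(H)\le M\chi+\delta/\gamma.
$$

When $\chi>M$, division by $\chi$ gives $\chi\le M+\delta/(\gamma M)$.

**Sufficiency.** Taking $K\ge4M/\gamma_*$, we may assume $\delta\le\gamma_*/4$, since otherwise the hypothesis cannot hold. Note that $[-\gamma_*,\gamma_*]\subset[-1,\gamma^{-1}-1]$. If $\chi^2\le\gamma_*^2/8$, apply Lemma A.2 with $e_j=w_j$ and $b=\gamma_*$, and take $W=1+J$. It remains to treat $\gamma_*^2/8<\chi^2\le M^2$.

*Step 1: smoothing.* Let $\zeta$ be an independent standard normal variable. Let $h$ and $h_j$ be the densities of $H+\sqrt\delta\,\zeta$ and $H-w_j+\sqrt\delta\,\zeta$. We have $\cos t\le1-t^2/3$ for $|t|\le2$. Thus, for $|u|\le1/\delta$ and an independent copy $w_l'$,

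$$
|\mathbb E\exp(\mathrm iuw_l)|^2=\mathbb E\cos\{u(w_l-w_l')\}\le\exp\{-\tfrac23u^2\mathbb E[w_l^2]\}.
$$

Also $\sum_{l\ne j}\mathbb E[w_l^2]\ge\chi^2-\delta^2\ge\gamma_*^2/16$. Fourier inversion gives

$$
\sup|h_j'|\le\int|u|e^{-\gamma_*^2u^2/48}\,du+\int_{|u|>1/\delta}|u|e^{-\delta u^2/2}\,du=\frac{48}{\gamma_*^2}+\frac2\delta e^{-1/(2\delta)}\le K_1.
$$

*Step 2: an approximate solution.* Choose $q$ with $P(H+\sqrt\delta\,\zeta>q)=\gamma$, and set

$$
W^0=\gamma^{-1}P(H+\sqrt\delta\,\zeta>q\mid\mathbf Y)\in\mathcal W,\qquad a=h(q)/\gamma>0.
$$

Then $\mathbb E[W^0\mid Y_j]=G_j(w_j)$ for a function with derivative $G_j'(t)=h_j(q-t)/\gamma$. Since $h(q)=\mathbb E[h_j(q-w_j)]$, Step 1 gives $|G_j'(t)-a|\le K_2\delta$ for $|t|\le\delta$. The error

$$
e_j=\mathbb E[W^0\mid Y_j]-1-aw_j
$$

is therefore a centered, $K_2\delta$-Lipschitz function of $w_j$. Hence

$$
|e_j|\le2K_2\delta^2,\qquad \mathbb E[e_j^2]\le K_2^2\delta^2\,\mathbb E[w_j^2].\tag{8}
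$$

*Step 3: exact correction.* By (8), $\chi\le M$ and Lemma A.2, there is $J$ with $|J|\le K_3\delta$ and $\mathbb E[J\mid Y_j]=e_j$. The weight

$$
W=1+(W^0-1-J)/a
$$

satisfies $\mathbb E[W\mid Y_j]=W_j$ for all $j$. Moreover, $W^0-1-J$ lies in the interval $[-1,\gamma^{-1}-1]$ dilated by the factor $1+K_3\delta/\gamma_*$. Thus $W\in\mathcal W$ whenever

$$
a\ge1+K_3\delta/\gamma_*.\tag{9}
$$

*Step 4: verification of (9).* Jensen's inequality in (1) gives $T(H)\le T(H+\sqrt\delta\,\zeta)$. Using $\mathbb E[\zeta\mathbb 1\{\zeta>t\}]=\phi(t)$ and then (8),

$$
T(H+\sqrt\delta\,\zeta)=\mathbb E[W^0H]+\delta a\le(a+K_2\delta)\chi^2+\delta a.
$$

Lemma A.1 gives $T(H)\ge M\chi-\delta/\gamma$. Combining these inequalities,

$$
(a-1)(\chi^2+\delta)\ge\chi(M-\chi)-K_4\delta.
$$

Here $\chi\ge\gamma_*/\sqrt8$, $\chi^2+\delta\le M^2+1$ and $M-\chi\ge K\delta$. Hence (9) holds for a sufficiently large $K$ depending only on $\gamma$. ∎

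### B.5 Proof of Proposition 1

The right side of the stated identity equals $\inf_f\max_{W\in\mathcal W}\Psi(W,f)$, where

$$
\Psi(W,f)=\mathbb E[(W-1)Y_+]+\sum_j\big\{T_\Lambda(f_j)-\mathbb E[(W-1)f_j]\big\}.
$$

The set $\mathcal W$ is convex and weak* compact. The function $\Psi$ is affine and weak* continuous in $W$, and convex and $L^1$ continuous in $f$. Under these conditions, the minimax theorem of Sion (1958) permits interchange of the maximum and infimum.

If every $\mathbb E[W\mid Y_j]$ is admissible, each term in the sum is nonnegative and vanishes at $f_j=0$. Otherwise, weak* separation from the closed convex admissible class gives an $f_j$ whose term is negative. Scaling this function sends $\Psi$ to $-\infty$. Thus $\max_W\inf_f\Psi=\Delta$. ∎

### B.6 Proof of Theorem 3

Write $r=r_m$.

**Lower bound.** Let $W_j$ attain $T_\Lambda(Y_j)$. By Theorem 1(ii), some $W^a\in\mathcal W$ has marginals $1+r(W_j-1)$. This already gives $\Delta\ge r\Delta^{\rm sum}$. Let $W^b\in\mathcal W$ attain $T(Y_+)$, and define

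$$
\alpha=\frac{1-k}{1-rk},\qquad \beta=\frac{1-r}{1-rk},\qquad W=\alpha W^a+\beta kW^b.
$$

Since $\alpha+\beta k=1$, we have $W\in\mathcal W$. Its marginals satisfy

$$
\mathbb E[W\mid Y_j]-1=\alpha r\,(W_j-1)+\beta\,k\{\mathbb E[W^b\mid Y_j]-1\}.
$$

Both $W_j-1$ and $k\{\mathbb E[W^b\mid Y_j]-1\}$ lie in $[L-1,U-1]$, the latter by the definition of $k$. Since $\alpha r+\beta=1$, the marginals are admissible. The objective value is $\alpha r\Delta^{\rm sum}+\beta k\Delta^{\rm trim}$, which proves (3). Because $\alpha r+\beta k=\rho_m$, both suprema in (4) are at most the stated values.

**Examples.** If $r=1$, then $\rho_m=1$ and both ratios in (4) equal one. Suppose $r<1$. Independent Bernoulli$(\tau)$ outcomes have $\Delta^{\rm sum}=md$ and $\Delta\le T(N)=rmd$, so they attain the first supremum.

For the second, take mutually independent $B_j\sim\operatorname{Bernoulli}(\tau)$ and $B_j'\sim\operatorname{Bernoulli}(\epsilon)$. Let $(s,c)=(1,U-1)$ if $\gamma\le1/2$, and $(s,c)=(-1,1-L)$ otherwise. Define

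$$
Y_j=(1-k)\frac{B_j}{d}+k(1-r)D_j,\qquad D_j=\frac{sB_j'}{c\,\epsilon}.
$$

For small $\epsilon$, $Y_j$ determines $(B_j,B_j')$. Since $T_\Lambda(D_j)\le1$, Proposition 1 with $f_j=k(1-r)D_j$ gives

$$
\Delta\le m\{k(1-r)+r(1-k)\}.\tag{10}
$$

We next bound the two outer bounds from below, as $\epsilon\to0$ with $m$ fixed. Start from the weight in $[L,U]$ that attains $T_\Lambda(B_j)=d$. On $\{B_j'=1\}$, change it to $U$ if $s=1$ and to $L$ if $s=-1$. Its mean changes by $O(\epsilon)$. Restore the mean by mixing with the constant $L$ or $U$, using mixing weight $O(\epsilon)$. Since $\mathbb E|Y_j|$ stays bounded, this last step changes the objective by $O(\epsilon)$. Therefore

$$
\Delta^{\rm sum}\ge m\{(1-k)+k(1-r)\}-O(\epsilon)=m(1-rk)-O(\epsilon).
$$

Apply the same modification to the weight attaining $T(\sum_jB_j)=rmd$, now with limits $0$ and $1/\gamma$ and on the event that some $B_j'=1$. The contribution of $\sum_jD_j$ tends to $m(1-\gamma)/(\gamma c)$ if $s=1$, and to $m/c$ if $s=-1$. Both equal $m/k$, so

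$$
\Delta^{\rm trim}\ge m\{r(1-k)+(1-r)\}-O(\epsilon)=m(1-rk)-O(\epsilon).
$$

Together with (10), these bounds prove the second equality in (4).

**Asymptotics.** The order of $r_m$ at fixed $\Lambda$ follows from (6). If $\Lambda\to1$ and $r\to0$ as $m\to\infty$, then (6) gives

$$
\rho_m\sim k+r\sim\gamma_*(\Lambda-1)+\frac{M}{(1-\gamma)(\Lambda-1)\sqrt m}.
$$

The last expression has minimum $2\{M\gamma_*/(1-\gamma)\}^{1/2}m^{-1/4}$, attained at $\Lambda-1$ of order $m^{-1/4}$, which lies in this regime. Finally, $1-\rho_m=(1-r)(1-k)/(1-rk)$ implies $\rho_m\ge\max(r,k)$. Every sequence with $\rho_m\to0$ therefore lies in this regime, and (5) follows. ∎

### B.7 Proof of Corollary 2

First suppose $\lambda<\infty$. Both $\sqrt m(U-1)$ and $\sqrt m(1-L)$ tend to $\lambda(1-\gamma)$. Averaging an optimal weight over permutations of the outcomes gives an optimal weight with common marginals $1+w(Y_j)/\sqrt m$. Then $\Delta/\sqrt m=\mathbb E[wY_1]$ and $\chi^2=\mathbb E[w^2]$. By admissibility and Theorem 2(i), $\{1-o(1)\}w$ is feasible in the limiting problem. This proves the upper bound.

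Conversely, take a feasible $w$ and $\epsilon\in(0,1)$. For large $m$, the weights $1+(1-\epsilon)w(Y_j)/\sqrt m$ are admissible, and Theorem 2(ii) makes them compatible. Letting $\epsilon\downarrow0$ proves the lower bound.

As $\lambda\to\infty$, the limiting value increases to $M\sigma$, by Cauchy–Schwarz and approximation of $Y_1-\mathbb E[Y_1]$ by bounded centered functions. For $\lambda=\infty$, monotonicity in $\Lambda$ therefore gives $\liminf\Delta/\sqrt m\ge M\sigma$. The central limit theorem holds in Wasserstein-1 distance because the second moments are bounded. Hence (1) gives $\Delta^{\rm trim}/\sqrt m\to M\sigma$, which supplies the upper bound. ∎

### B.8 Proof of Theorem 4

Write $Y_j=\sqrt R\,A+\sqrt{1-R}\,\zeta_j$ with independent standard normal variables. Then $A\mid Y_j\sim\mathcal N(\sqrt R\,Y_j,1-R)$. Put $\beta=\sqrt{\log(e/\theta)}\ge1$ and $\delta=\theta/\gamma_*$. Since $\tau$ lies between $1/2$ and $\gamma$, identity (2) shows that $1-L$ and $U-1$ both lie in $[\gamma_*\theta,\delta]$.

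**Lower bound.** Let $\omega=\min(\beta,R^{-1/2})$ and $\kappa=\gamma_*\theta/e$. Define

$$
W=1+\kappa e^{\omega^2(1-R)/2}\,\mathbb E[\sin(\omega A)\mid\mathbf Y].
$$

Since $\kappa e^{\beta^2}=\gamma_*$, we have $|W-1|\le\gamma_*$, so $W\in\mathcal W$. With $t=\omega\sqrt R\le1$,

$$
\mathbb E[W\mid Y_j]=1+\kappa\sin(tY_j),
$$

which is admissible. Consequently,

$$
\Delta/m\ge\kappa\,\mathbb E[Y_1\sin(tY_1)]=\kappa te^{-t^2/2}\ge e^{-3/2}\gamma_*\,g.
$$

**Upper bound.** We always have $\Delta/m\le\delta\,\mathbb E|Y_1|\le\delta$. This suffices when $R\ge1/2$, because then $g\ge\theta/\sqrt2$. For $R<1/2$, it remains to show that $\limsup\Delta/m\le e^2\delta\beta\sqrt R$.

Take an optimal $W$ that is symmetric in the outcomes, and put $v_m(A)=\mathbb E[W-1\mid A]$, so that $|v_m|\le1/\gamma_*$. By conditional independence, the variables $\mathbb E[W\mid A,Y_j]-\mathbb E[W\mid A]$ are projections of $W$ onto mutually orthogonal subspaces. Their squared norms are equal and sum to at most $\mathbb E[W^2]\le1/\gamma$. Conditioning on $Y_1$ gives

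$$
\big\|\mathbb E[W-1\mid Y_1]-\mathbb E[v_m(A)\mid Y_1]\big\|_2\le(\gamma m)^{-1/2}.
$$

Pass to a subsequence that attains the upper limit and along which $v_m\to v$ weakly in $L^2$. Closed convex sets are weakly closed, so

$$
|v|\le1/\gamma_*,\qquad |\mathbb E[v(A)\mid Y_1]|\le\delta,\qquad \limsup_m\Delta/m=\mathbb E[v(A)Y_1].
$$

Let $u$ be the convolution of $v$ with the $\mathcal N(0,1-R)$ density. Then $\mathbb E[v(A)\mid Y_1]=u(\sqrt R\,Y_1)$, so $|u|\le\delta$ on the real line by continuity. The function $u$ is entire, and

$$
|u(x+\mathrm iy)|\le\gamma_*^{-1}e^{y^2/\{2(1-R)\}}\le\gamma_*^{-1}e^{y^2}.
$$

We now use the classical route to Bernstein-type derivative bounds. On the lines $|y|=\beta$, the last display is at most $\delta e^{2\beta^2}$. Hadamard's three-lines theorem therefore gives $|u(x+\mathrm iy)|\le\delta e^{2\beta|y|}$ for $|y|\le\beta$. Cauchy's estimate on circles of radius $1/\beta\le\beta$ yields $|u'|\le e^2\delta\beta$ on the real line. Finally, normal integration by parts gives

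$$
\mathbb E[v(A)Y_1]=\mathbb E[u(\sqrt R\,Y_1)Y_1]=\sqrt R\,\mathbb E[u'(\sqrt R\,Y_1)]\le e^2\delta\beta\sqrt R.\qquad∎
$$

### B.9 Proof of Corollary 3

Validity of the outer bounds, optimality of $\widetilde\pi$, and Theorem 3 applied in each group give

$$
V_-(\widetilde\pi)\ge\widetilde V(\widetilde\pi)\ge\widetilde V(\pi^*)\ge V_{\rm PI}(\pi^*)-\rho^{-1}\{V_{\rm PI}(\pi^*)-V_-(\pi^*)\}.
$$

Rearranging proves the inequality.

If $\rho=1$, the constant is zero and cannot be reduced. Suppose $\rho<1$. Take no covariates, allow both constant rules, and set $p_0=p_1=1/(2-\gamma)$, so that both complier fractions equal $\gamma$. In arm 1, use the negatives of the four-point outcomes from Appendix B.6. In arm 0, let the outcomes be constants with sum $\widetilde V(1)+\epsilon'$, where $\epsilon'>0$. For small $\epsilon$ and $\epsilon'$, we have $\widetilde\pi=0$ and $\pi^*=1$. The regret is $\min(\Delta^{\rm sum},\Delta^{\rm trim})-\Delta-\epsilon'$, while $V_{\rm PI}(1)-V_-(1)=\Delta$. Their ratio tends to $\rho^{-1}-1$ as $\epsilon'\to0$ and then $\epsilon\to0$. ∎
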